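# Order, settling time, and worst-case noise amplification: optimal tradeoffs for higher-order momentum methods

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how the number of momentum terms affects the tradeoff between speed and robustness for discrete-time methods that store $n$ iterates and use constant scalar parameters. Robustness is measured by the worst-case power gain $J$ from additive gradient noise of arbitrary spectrum to the gradient at the query point. For condition number $\kappa$, every such method has settling time at least $\kappa/(16R^{n-1})$, where $R=(\sqrt J+\sqrt{J-1})^2$. For fixed $n\ge2$, fixed $J>1$, and large $\kappa$, this bound is attained within an absolute factor. For every $n\ge2$ and every settling time $T$ between $64\sqrt\kappa$ and $\kappa$, we find the least $J$ up to absolute constants, in unrestricted dimension. For fixed $n$, it is of order $(\kappa/T)^{1/(n-1)}$ on strongly convex quadratics and $(\kappa/T)^{1/(n-1)}+\kappa^2/T^3$ on smooth strongly convex functions. The same formulas determine the largest relative gradient error that these methods tolerate.**

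***Index Terms*— Convex optimization, Higher-order momentum, Hurwitz polynomials, Inexact gradients, Noise amplification, Zames–Falb multipliers.**

## I. Introduction

On strongly convex problems with condition number $\kappa$, momentum lowers the settling time of gradient descent from order $\kappa$ to order $\sqrt\kappa$ [1], [2]. The price is greater sensitivity to gradient errors [3]–[6]. Two stored iterates already give the optimal order of settling time, so the main reason to store more would be better robustness at a given speed.

Samuelson, Mohammadi, and Jovanović [7] examined this possibility for $n$th-order gradient flows driven by white noise. Such flows attain the rate $\kappa^{-1/n}$ (see also [8]). For bounded $n$, however, the product of settling time and variance remains at least of order $\kappa^2$, as it does for two-step methods [5]. They left open the effect of additional momentum terms in discrete time. A study of three-step methods [9] and the computations in [6] also suggest that longer memory offers little against white noise.

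Less is known about errors that are not white. Worst-case additive errors are studied for two-step methods in [10], and relative errors in [3], [4], [11]–[13]. The method of [13] has settling time $T$ under relative errors of order $T/\kappa$. Lower bounds for the relative error oracle and further references can be found in [14]. We are not aware of an earlier result that determines how robustness depends on the order of the method.

In this paper, we allow noise of arbitrary spectrum and measure its effect on the gradient. On quadratic problems, each additional momentum term then improves the exponent in the tradeoff. We identify the speed-up factor that one term provides. We also determine the tradeoff between order, settling time, and noise amplification up to absolute constants, for quadratic and for general smooth strongly convex problems. Our performance measure differs from the white-noise variance in [7], so the two sets of results are consistent.

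The main tool is a comparison of the frequencies at which two Hurwitz polynomials have phase equal to an odd multiple of $\pi/4$. It refines the product-of-roots argument in [7], [8]. It uses the gain-margin view of acceleration [15], the link between Hurwitz and self-interlacing polynomials [16], and classical facts about reactance and phase [17]. Our methods interlace poles and zeros as in fractional loop shaping [17], [18]. For nonquadratic problems we use Zames–Falb multipliers and their factorization [19]. The duality between multipliers and periodic trajectories is adapted from [20]–[22].

Section II introduces the methods and performance measures, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

## II. Motivation and background

Let $0<m<L$ and $\kappa=L/m$. We write $\mathcal F$ for the class of $m$-strongly convex functions with $L$-Lipschitz gradient on $\mathbb R^d$, where $d$ is arbitrary, and $\mathcal Q$ for its quadratic members. The minimizer is denoted by $x^\star$. A *method of order $n$* is a recursion

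$$x_{t+1}=\sum_{j=0}^{n-1}\beta_jx_{t-j}-\alpha(g_t+w_t),\qquad g_t=\nabla f(y_t),\qquad y_t=\sum_{j=0}^{n-1}\gamma_jx_{t-j},\tag{1}$$

where $w_t$ is the gradient error.

*Assumption 1:* The parameters are real constants with $\alpha\ne0$ and $\sum_j\beta_j=\sum_j\gamma_j=1$.

Up to a change of parameters and a scaling of the noise, (1) is the flow in [7] with derivatives replaced by forward differences. Gradient descent has order one. The heavy-ball and Nesterov methods have order two.

### A. Quadratic problems

Let $\zeta$ denote the unit delay, and put

$$D(\zeta)=1-\sum_j\beta_j\zeta^{j+1},\qquad N(\zeta)=\alpha\sum_j\gamma_j\zeta^{j+1},\qquad F_\lambda=D+\lambda N.$$

Methods of order $n$ correspond exactly to real polynomials $D,N$ of degree at most $n$ with $D(0)=1$, $D(1)=N(0)=0$, and $N(1)\neq0$. Along an eigenvector of the Hessian with eigenvalue $\lambda$, the transfer function from $w$ to $g$ is $-\lambda N/F_\lambda$.

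### B. Settling time

Fix $\mathcal C\in\{\mathcal Q,\mathcal F\}$. Let $\rho_s$ be the infimum of all $\rho>0$ such that $\|x_t-x^\star\|=O(\rho^t)$ on every noise-free trajectory with $f\in\mathcal C$. The settling time is $T_s=1/(1-\rho_s)$ if $\rho_s<1$, and is infinite otherwise. For $\lambda\in[m,L]$, the polynomial $F_\lambda$ has no zeros in $|\zeta|<1/\rho_s$.

### C. Noise amplification

The noise amplification on $\mathcal C$ is the least $J$ such that

$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\|g_t\|^2\ \le\ J\,\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\|w_t\|^2$$

on every trajectory of (1) with $f\in\mathcal C$. Constant noise shows that $J\ge1$.

A constant gradient error displaces a quadratic mode by $1/\lambda$ times its size, whatever the stable method. Thus, on $\mathcal Q$, the quantity $J$ measures how far the modal power gain from $w$ to $y-x^\star$ can exceed the unavoidable value $1/\lambda^2$.

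We write $J_n(\mathcal C,T)$ for the infimum of $J$ over methods of order $n$ with $T_s\le T$ on $\mathcal C$. Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## III. Main results

The first theorem identifies the speed-up that one momentum term provides. Define

$$R(J)=\big(\sqrt J+\sqrt{J-1}\big)^2 .$$

*Theorem 1:*

(i) Every method of order $n$ with finite settling time on $\mathcal Q$ satisfies
$$T_s\ \ge\ \frac{\kappa}{16\,R(J)^{n-1}}$$
on $\mathcal Q$, and hence on $\mathcal F$.

(ii) Fix $n\ge2$ and $J_0>1$. For all sufficiently large $\kappa$, some method of order $n$ satisfies, on $\mathcal F$,
$$J\le J_0,\qquad T_s\ \le\ \frac{9\kappa}{R(J_0)^{n-1}}.$$

Since the constants $16$ and $9$ do not depend on $n$, the factor $R(J)$ per momentum term is exact.

The next two theorems hold uniformly in all parameters. For

$$n\ge2,\qquad 64\sqrt\kappa\le T\le\kappa,\tag{2}$$

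put

$$A=\frac\kappa T,\qquad k=\min\{n-1,\ 1+\lfloor\log A\rfloor\},\qquad \sigma=\log\frac{T^2}{\kappa}.$$

Up to a constant, $A$ is the speed-up over gradient descent. The integer $k$ is the number of momentum terms that are useful.

*Theorem 2:* Under (2),
$$J_n(\mathcal Q,T)\ \asymp\ \Big(1+\frac k\sigma\Big)^2A^{1/k}.$$

For fixed $n$, the optimal tradeoff is therefore $T\,J^{n-1}\asymp\kappa$, with constants depending on $n$. At the accelerated settling time $T=64\sqrt\kappa$, Theorem 2 gives

$$J_n(\mathcal Q,T)\asymp n^2\,\kappa^{1/(2n-2)},\qquad 2\le n\le\log\kappa .$$

Methods of order two, three, and four thus achieve $\kappa^{1/2}$, $\kappa^{1/4}$, and $\kappa^{1/6}$, respectively, and none of these exponents can be improved.

*Theorem 3:* Under (2),
$$J_n(\mathcal F,T)\ \asymp\ \min_{\Delta\ge1}\Big\{\Big(1+\frac k\Delta\Big)^2A^{1/k}+e^\Delta\frac{\kappa^2}{T^3}\Big\}.$$

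For fixed $n$ and $T=\kappa^a$ with $1/2<a<1$, the exponent of $\kappa$ in $J_n(\mathcal F,T)$ is

$$\max\Big\{\frac{1-a}{n-1},\ 2-3a\Big\}.$$

For $n\ge3$, order $n$ has a smaller exponent than order $n-1$ exactly when $a>(2n-5)/(3n-7)$. In particular, three-step methods beat all two-step methods by a power of $\kappa$ throughout this range. At $T=64\sqrt\kappa$, however, $J_n(\mathcal F,T)\asymp\sqrt\kappa$ for every $n\ge2$, in contrast to the quadratic case.

These results also settle the relative error model for (1). Let $\delta_n(\mathcal C,T)$ be the supremum of all $\delta$ for which some method of order $n$ satisfies $\|x_t-x^\star\|=O((1-1/T)^t)$ whenever $f\in\mathcal C$ and $\|w_t\|\le\delta\|g_t\|$ for all $t$.

*Corollary 1:* Under (2), $\delta_n(\mathcal C,T)\asymp J_n(\mathcal C,T)^{-1/2}$ for $\mathcal C=\mathcal Q$ and for $\mathcal C=\mathcal F$.

At $T=64\sqrt\kappa$, the tolerable relative error on $\mathcal F$ is of exact order $\kappa^{-1/4}$. The guarantees in [12], [13] are of order $\kappa^{-1/2}$. On $\mathcal Q$, it is of order $\kappa^{-1/(4n-4)}/n$ for $2\le n\le\log\kappa$.

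One explicit family of methods attains all our upper bounds. Rescale $f$ so that $L=1/2$, and put $q=m/2=1/(4\kappa)$. For a finite union $E$ of disjoint intervals $[l_j,u_j]\subset(-\infty,0]$, let

$$\psi_E(s)=\prod_j\frac{s+e^{l_j}}{s+e^{u_j}},\qquad S(s)=\frac{s\,\psi_E(s)}{\psi_E(1)}.$$

Since $S$ increases from $0$ to $1$ on $[0,1]$, there is a unique $r\in(0,1)$ with $S(1-r)=q$. With $s=1-r\zeta$, set

$$F_1=\prod_j\frac{s+e^{u_j}}{1+e^{u_j}},\qquad F_q=S(s)F_1,\qquad D=\frac{F_q-qF_1}{1-q},\qquad N=\frac{F_1-F_q}{1-q}.\tag{3}$$

If $E$ consists of $k$ intervals, this is a method of order $k+1$. The sets $E$ are specified in the Appendix.

## IV. Concluding remarks

When the gradient noise has arbitrary spectrum, additional momentum terms change the exponents in the tradeoff between speed and robustness. On quadratic problems, they do so even at the accelerated rate. On smooth strongly convex problems, their benefit is limited by the term $\kappa^2/T^3$.

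Our lower bounds concern constant scalar parameters, and the lower bound in Theorem 3 uses functions of unrestricted dimension. Time-varying and matrix-valued parameters are not covered.

## Appendix

Call a method *$\delta$-safe* on $\mathcal C$ if it has no trajectory with $f\in\mathcal C$ along which $\|w_t\|$ and $\|g_t\|$ are constant and $\|w_t\|<\delta\|g_t\|$. Every method with finite $J$ is $J^{-1/2}$-safe. We prove the lower bounds with $\delta^{-2}$ in place of $J$, assuming only that the method is $\delta$-safe and $T_s\le T$.

We use two standard facts. First, suppose that $Z$ is analytic with positive real part in the right half-plane and is real on the positive axis. Then the Schwarz–Pick lemma gives

$$\Big|\frac{d}{d\xi}\log Z(e^\xi)\Big|\le1.\tag{4}$$

Second, for $0\le q<1$ and finitely many triples $(y_i,g_i,f_i)$, put

$$p_i=g_i-qy_i,\qquad v_i=y_i-g_i,\qquad \Phi_i=(1-q)\Big(f_i-\frac q2\|y_i\|^2\Big)-\frac12\|p_i\|^2 .$$

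In these variables, the interpolation theorem of [23] states that the triples are points, gradients, and values of a $q$-strongly convex function with $1$-Lipschitz gradient if and only if

$$\langle p_i,v_i-v_j\rangle\ge\Phi_i-\Phi_j\quad\text{for all }i,j.\tag{5}$$

### A. Proof of Theorem 1(i)

Let $T>1$, $\rho=1-1/T$, and $G=F_m/F_L$. Then $G(0)=1$ and $G(1)=1/\kappa$. Moreover,

$$F_m+uF_L=(1+u)F_\mu,\qquad \mu=\frac{m+uL}{1+u}.\tag{6}$$

Taking $u\ge0$ shows that $G$ is analytic and omits $(-\infty,0]$ in $|\zeta|<1/\rho$. The Schwarz–Pick lemma for $\sqrt G$ on this disc gives

$$G(\rho)\le\frac{(1+\rho)^4}{(1+\rho^2)^2}\,G(1)\le\frac4\kappa .$$

For $|\zeta|=1$, apply the noise $w_t=\zeta^{-t}$ to $f(x)=\lambda|x|^2/2$ on $\mathbb C=\mathbb R^2$. Safety gives $|\lambda N/F_\lambda|\le1/\delta$. The choice $\zeta=1$ shows that $\delta\le1$. With $\vartheta=\arcsin\delta$, we claim that

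$$|\arg G(\zeta)|\le\pi-\vartheta,\qquad |\zeta|\le1.\tag{7}$$

By the maximum principle, it suffices to consider $|\zeta|=1$. Suppose that $G(\zeta)=-u$ with $|\arg u|<\vartheta$. The point $\mu$ in (6) then lies in the disc with diameter $[m,L]$, and $|\arg\mu|<\vartheta$. Hence $\lambda=|\mu|^2/\Re\mu$ lies in $[m,L]$, and $|1-\mu/\lambda|=|\sin\arg\mu|<\delta$. Since $0\ne F_\lambda(\zeta)=(\lambda-\mu)N(\zeta)$, we obtain $|\lambda N/F_\lambda|>1/\delta$, a contradiction.

Now map the disc to the right half-plane by $z=(1-\zeta)/(1+\zeta)$, and put

$$U(z)=(1+z)^nF_m(\zeta),\qquad V(z)=(1+z)^nF_L(\zeta),\qquad \Gamma(\xi)=\log\frac{U(e^\xi)}{V(e^\xi)}.$$

Both $U$ and $V$ are Hurwitz polynomials of degree $n$ with positive coefficients. With $\xi_0=-\log(2T-1)$, we have

$$\Gamma(0)=0,\qquad \Gamma(\xi_0)\le\log(4/\kappa).\tag{8}$$

The phases $\theta_U(\xi)=\arg U(ie^\xi)$ and $\theta_V(\xi)=\arg V(ie^\xi)$ increase strictly from $0$ to $n\pi/2$. By (7), $|\theta_U-\theta_V|\le\pi-\vartheta$. For $j=1,\dots,n$, define $a_j$ and $b_j$ by

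$$\theta_U(a_j)=\theta_V(b_j)=(2j-1)\pi/4,$$

and let

$$\nu(\xi)=\#\{j:a_j\le\xi\}-\#\{j:b_j\le\xi\}.$$

The phase bound implies $|\nu|\le2$ and $b_j<a_{j+2}$. The set $\{\nu=2\}$ is the disjoint union of the $n-1$ possibly empty intervals $O_j=[a_{j+1},b_j)$.

*Lemma 1:*

(a) Each $O_j$ has length at most $\log\cot^2(\vartheta/2)=\log R(\delta^{-2})$.

(b) For $\xi_-<\xi_+$,
$$\Gamma(\xi_+)-\Gamma(\xi_-)\le\xi_+-\xi_-+\sum_j|O_j|+\log2,$$
$$\Big|\Gamma(\xi_+)-\Gamma(\xi_-)-\int_{\xi_-}^{\xi_+}\nu\Big|\le\log32 .$$

(c) If $\xi$ is interior to some $O_j$, then
$$2\vartheta\le\int_{\mathbb R}\frac{2-\nu(\eta)}{|\sinh(\xi-\eta)|}\,d\eta .$$

*Proof:* (a) Direct differentiation shows that the phase of a real Hurwitz factor of degree one or two satisfies $\theta'\ge\frac12|\sin2\theta|$. Since $|\sin|$ is subadditive, so do $\theta_U$ and $\theta_V$. Comparison with solutions of $\theta'=\frac12|\sin2\theta|$ gives, on $O_j$,

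$$\theta_U(\xi)\ge\frac{j\pi}2+\arctan e^{\xi-a_{j+1}},\qquad \theta_V(\xi)\le\frac{j\pi}2-\arctan e^{b_j-\xi}.$$

At the midpoint of $O_j$, this yields $\pi-\vartheta\ge2\arctan e^{|O_j|/2}$, which proves (a).

(b) The real polynomial $\tilde U(\omega)=\Re U(i\omega)-\Im U(i\omega)$ has degree $n$. It vanishes at the $n$ points $(-1)^{j-1}e^{a_j}$, so

$$\tilde U(\omega)=U(0)\prod_j\big(1+(-1)^j\omega e^{-a_j}\big).\tag{9}$$

Let $U_e$ and $U_o$ be the even and odd parts of $U$. Then $\tilde U(-iz)=U_e(z)+iU_o(z)$. For $z>0$ both parts are positive, so $1\le U(z)/|\tilde U(-iz)|\le\sqrt2$. The same holds for $V$.

Since $\frac12\log(1+e^{2(\xi-a)})=\int_a^\infty(1+e^{2(\eta-\xi)})^{-1}d\eta$, it follows that

$$\Big|\Gamma(\xi_+)-\Gamma(\xi_-)-\int\nu\varrho\Big|\le\log2,\qquad \varrho(\eta)=\frac1{1+e^{2(\eta-\xi_+)}}-\frac1{1+e^{2(\eta-\xi_-)}}.$$

Here $0\le\varrho\le1$ and $\int\varrho=\xi_+-\xi_-$, which gives the first inequality. The $L^1$ distance from $\varrho$ to the indicator of $[\xi_-,\xi_+]$ is at most $2\log2$, which gives the second.

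(c) Evaluating $\tilde U(-e^\xi)/\tilde U(e^\xi)$ with (9) gives

$$\log\Big|\tan\Big(\theta_U(\xi)+\frac\pi4\Big)\Big|=\sum_i(-1)^{i-1}\log\Big|\coth\frac{\xi-a_i}2\Big|,$$

and similarly for $V$. The numbers $\theta_U(\xi)$ and $\theta_V(\xi)+\pi$ differ by at least $\vartheta$, and both lie in $((2j+1)\pi/4,(2j+3)\pi/4)$. On this interval, $\log|\tan(\cdot+\pi/4)|$ has derivative of modulus at least $2$. The two left-hand sides therefore differ by at least $2\vartheta$.

On the right-hand sides, pair $b_i$ with $a_{i+2}$ for $i=-1,\dots,n$, where $b_{-1}=b_0=-\infty$ and $a_{n+1}=a_{n+2}=\infty$. The intervals $[b_i,a_{i+2})$ cover each $\eta$ exactly $2-\nu(\eta)$ times. The function $\eta\mapsto\log|\coth((\xi-\eta)/2)|$ vanishes at $\pm\infty$, and its derivative has modulus $1/|\sinh(\xi-\eta)|$. This proves (c). ■

By (8) and Lemma 1(a),(b),
$$\kappa/4\le2(2T-1)R(\delta^{-2})^{n-1}.$$
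Taking $\delta=J^{-1/2}$ and $T\downarrow T_s$ proves Theorem 1(i). ■

### B. Proof of Theorem 1(ii)

We first establish properties of (3) that are used in all upper bounds. Assume $L=1/2$, $x^\star=0$, and $f(0)=0$. From $\log\psi_E(s)=-\int_E(1+se^{-\eta})^{-1}d\eta$, we obtain

$$\arg\psi_E(ie^\xi)=\frac12\int_E\operatorname{sech}(\xi-\eta)\,d\eta,\qquad \Big|\log|\psi_E(ie^\xi)|+|E\cap(\xi,\infty)|\Big|\le\frac{\log2}2 .\tag{10}$$

The second estimate also holds for $\psi_E(e^\xi)$, with bound $\log2$. In particular, $\psi_E(1)\ge1/2$. On the disc $|\zeta|\le r^{-1/2}$ we have $\Re s>0$, $|s|\le2$, and $|\psi_E(s)|\le1$. Hence $F_1\ne0$ and $|1-S|\le5$ there.

Write $\|u\|_\tau^2=\sum_{t=0}^\tau r^{-t}\|u_t\|^2$. Suppose that every trajectory satisfies

$$\|g\|_\tau\le K\|w\|_\tau+O(1)\qquad(\tau\to\infty).\tag{11}$$

For each $K'>K$, the quantity $\|g\|_\tau^2-K'^2\|w\|_\tau^2$ is then bounded above. Summation by parts against the nonincreasing sequence $r^t$ removes the weights, so $J\le K^2$.

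If $\|w_t\|\le\|g_t\|/(2K)$, then (11) shows that $g$, $w$, and $y$ have finite weighted norms. So does $x$, because $F_1x=\alpha\zeta(y-g-w)$ up to initial conditions. Thus $x_t=O(r^{t/2})$. In particular, $T_s\le2/(1-r)$.

*Lemma 2:* Consider any method, and any $0\le q\le m$ and $0<r\le1$. Suppose that $F_1$ has no zeros in $|\zeta|\le r^{-1/2}$, and that $F_q/F_1=(1-r\zeta)\psi(\zeta)$ with $\psi$ analytic and nonzero on this disc. Let $\phi$ be a positive multiple of some $\psi_{E'}$. Suppose that $H=\overline{\phi(1-r\zeta)}/\psi(\zeta)$ satisfies

$$2\Re H-|H|^2\ge\delta^2\tag{12}$$

on $|\zeta|=r^{-1/2}$. Then every trajectory with $f\in\mathcal F$ satisfies

$$\delta\|g-qy\|_\tau\le\max_{|\zeta|=r^{-1/2}}|1-F_q/F_1|\;\|w\|_\tau+O(1).$$

*Proof:* Define $p_t,v_t,\Phi_t$ as in (5) for $t\ge0$. Set them to zero for $t<0$, which corresponds to the minimizer. Let $\hat v=(1-r\zeta)v$, and let $\phi p$ denote the output of the filter $\phi(1-r\zeta)$. We claim that

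$$\sum_{t=0}^\tau r^{-t}\langle(\phi p)_t,\hat v_t\rangle\ge0.\tag{13}$$

By continuity in $r$, we may assume $r<1$. The zeros and poles of $\phi$ interlace, and its residues are negative. Hence $\phi(1-u)=\varphi_0-\sum_{j\ge1}\varphi_ju^j$, where $\varphi_1\ge\varphi_2\ge\dots\ge0$ and $\varphi_0>\sum_{j\ge1}\varphi_j$. Write

$$(1-r/u)\,\phi(1-u)=\sum_{j\ge-1}\mu_ju^j .$$

Then $\mu_j\le0$ for $j\ne0$, $\sum_j\mu_j\ge0$, and $\sum_j\mu_jr^j=0$.

The sum in (13) does not depend on the data after time $\tau$, so we may set $v_t=r^{t-\tau}v_\tau$ for $t>\tau$. Since $L=1/2$, the equation $y_t-\nabla f(y_t)=v_t$ has a unique solution, and $\|y_t\|\le2\|v_t\|$. This defines $p_t$ and $\Phi_t=O(r^{2t})$ for $t>\tau$. Now $\hat v_t=0$ for $t>\tau$. By (5), the sum in (13) equals

$$\sum_{t\in\mathbb Z}r^{-t}\Big\langle p_t,\sum_j\mu_jv_{t+j}\Big\rangle\ \ge\ \sum_{t\in\mathbb Z}r^{-t}\sum_j\mu_j\Phi_{t+j}=\sum_j\mu_jr^j\sum_tr^{-t}\Phi_t=0 .$$

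This proves (13).

Return to the original trajectory. The identity $F_1p+F_qv=(1-q)(Dy+Ng)$ and (1) give

$$p+\psi\hat v+(1-F_q/F_1)w=\iota,$$

where $\iota$ accounts for the initial conditions. It is a polynomial divided by $F_1$, so it has finite weighted norm.

Truncate $\hat v$ and $w$ after time $\tau$, and put $u=(1-F_q/F_1)w-\iota$ and $p'=-\psi\hat v-u$. By causality, $p'=p$ up to time $\tau$. Parseval's identity on $|\zeta|=r^{-1/2}$, together with (13) and (12), gives

$$0\ge\int2\Re\big[H\,p'^*(p'+u)\big]\ge\int\big(\delta^2\|p'\|^2-\|u\|^2\big).$$

The lemma follows. ■

For the method (3), let $E'$ be disjoint from $E$, and let $H$ be a positive multiple of $\overline{\psi_{E'}(s)}/\psi_E(s)$. It suffices to verify (12) for imaginary $s$. Indeed, $\log H$ is bounded and harmonic in the right half-plane, $|\Im\log H|<\pi/2$ by (10), and (12) says that $\log H$ lies in the convex set

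$$\{a+ib:\ |b|<\pi/2,\ \ 2\cos b\ge e^a+\delta^2e^{-a}\}.$$

Since $q=m/2$ implies $\|g_t\|\le2\|g_t-qy_t\|$, Lemma 2 then gives (11) on $\mathcal F$ with $K=10/\delta$.

We now prove Theorem 1(ii). Choose $0<\ell<\log R(J_0)$ with $8e^{-(n-1)\ell}<9R(J_0)^{1-n}$, and then choose

$$J_0^{-1/2}<\delta<\delta_1<\delta_2:=1/\cosh(\ell/2).$$

Take $2n-3$ disjoint intervals of length $\ell$. Assign them alternately to $E$ and $E'$, starting and ending with $E$, and let $H=\delta_2e^{-\ell/2}\,\overline{\psi_{E'}}/\psi_E$.

Let the gaps between the intervals tend to infinity. At each imaginary $s$, all but at most one of the factors of $H$ are then close to their values at $0$ or $\infty$. The remaining factor is a Möbius function or its conjugate. It follows that $H$ uniformly approaches the circle with diameter $[\delta_2e^{-\ell/2},\delta_2e^{\ell/2}]$. This circle is $2\Re H-|H|^2=\delta_2^2$, so we may fix the gaps such that (12) holds with $\delta_1$.

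Translating all intervals to the left preserves this property and makes $S(s)\to s$ uniformly on $|1-s|\le1$. Fix a translation for which

$$\max_{|1-s|\le1}|1-S(s)|<\delta\sqrt{J_0},\qquad 8S'(0)=\frac{8e^{-(n-1)\ell}}{\psi_E(1)}<9R(J_0)^{1-n}.$$

Now let $\kappa\to\infty$. The method (3) has order $n$ and satisfies $T_s\le2/(1-r)\sim8\kappa S'(0)$, as required.

To bound $J$, apply Lemma 2 to the same method with $(q,r)$ replaced by $(0,1)$. The coefficients of $D$ and $F_1$ converge as $\kappa\to\infty$, so

$$\frac{D}{(1-\zeta)F_1}\to\frac{\psi_E(1-\zeta)}{\psi_E(1)}$$

uniformly on the closed unit disc. For large $\kappa$, (12) therefore holds with $\delta$, and $|1-D/F_1|\le\delta\sqrt{J_0}$ on the unit circle. Lemma 2 gives $J\le J_0$. ■

### C. Proof of Theorem 2

*Lower bound.* We use the notation of Appendix A. Condition (2) implies $\kappa\ge4096$ and $\sigma\ge2\log64$. First,

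$$\delta^{-2}\ge cA^{1/k}.\tag{14}$$

If $k=n-1$, this follows from Appendix A and $R(J)\le4J$. Otherwise $A^{1/k}\le e$, and it follows from $\delta\le1$.

Let $I$ be the interval from $\xi_0$ to the first subsequent point at which $\Gamma=-\log2$. By (8), $|I|\le\log2T$, and $\Gamma$ increases by at least $\log(\kappa/8)$ across $I$. Lemma 1(b) gives

$$\int_I(2-\nu)\le\sigma+C,\qquad \sum_j|O_j\cap I|\ge\int_I(\nu-1)\ge\log\frac A{512}.\tag{15}$$

Applying (4) to a power of $G$ and using (7), we also have

$$\Gamma'\le2-2\vartheta/\pi.\tag{16}$$

Let $I_1,I_2,\dots$ be those intervals $O_j\cap I$ whose length is at least $1$, and put

$$\Sigma=|I|+\sum_ie^{|I_i|/2}.$$

We claim that

$$\Sigma\ge c\,kA^{1/(2k)}.\tag{17}$$

Suppose first that $\log A\ge10(n-1)$, so that $k=n-1$. Jensen's inequality and (15) give

$$\sum_je^{|O_j\cap I|/2}\ge k(A/512)^{1/(2k)}\ge2k\sqrt e .$$

The intervals shorter than $1$ contribute at most $k\sqrt e$, so (17) follows. In the remaining case, $A^{1/(2k)}\le e^5$ and $k\le1+\log\kappa$. Then (17) follows because $|I|\ge\frac12\log(\kappa/8)$ by (16).

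Integrating (16) over $I$ gives $\vartheta|I|\le C\sigma$. Next, Lemma 1(c) at the midpoint of $I_i$ gives

$$\vartheta e^{|I_i|/2}\le C\int(2-\nu(\eta))\,e^{-\operatorname{dist}(\eta,I_i)}\,d\eta .$$

The $I_i$ are disjoint subintervals of $I$ of length at least $1$, so $\sum_ie^{-\operatorname{dist}(\eta,I_i)}\le Ce^{-\operatorname{dist}(\eta,I)}$. Summing over $i$, and using (15) and $0\le2-\nu\le4$, we obtain $\vartheta\Sigma\le C\sigma$. Since $\delta\le\vartheta$, (17) yields $\delta^{-2}\ge c(k/\sigma)^2A^{1/k}$. Together with (14), this proves the lower bound.

*Upper bound.* Put $\ell=k^{-1}\log(32A)$, and suppose that

$$E\subset[-\log(T/2),0],\qquad |E|=k\ell.\tag{18}$$

The real-axis version of (10) gives $S(2/T)\le8e^{-|E|}/T=q$. Hence $1-r\ge2/T$ and $\sqrt r\le1-1/T$.

Let $E$ consist of $k$ intervals of length $\ell$, separated by gaps of length $\varepsilon=\min\{1,\sigma/(2k)\}$. They fit as in (18), because $\log(T/2)-k\ell=\sigma-\log64\ge\sigma/2$. By (10) and $\operatorname{sech}\eta\ge e^{-|\eta|}$,

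$$\pi-\arg S(ie^\xi)=\frac12\int_{\mathbb R\setminus E}\operatorname{sech}(\xi-\eta)\,d\eta\ \ge\ \mu:=\frac{\varepsilon e^{-\ell/2}}{2e}.$$

Thus $|\arg S|\le\pi-\mu$ in the right half-plane. For $\lambda\in[m,L]$ and $|\zeta|\le r^{-1/2}$, it follows that $F_\lambda\ne0$ and

$$\Big|\frac{\lambda N}{F_\lambda}\Big|=\frac{\lambda|1-S|}{|(1-\lambda)S+\lambda-q|}\le\frac{5\lambda}{(\lambda-q)\sin\mu}\le\frac{10}{\sin\mu}.$$

Diagonalizing the Hessian gives (11) on $\mathcal Q$ with $K^2\le C\varepsilon^{-2}e^\ell\le C(1+k/\sigma)^2A^{1/k}$. ■

### D. Proof of Theorem 3

Put $B=\kappa^2/T^3$. For the lower bound, rescale so that $L=1$, put $q=m$, and keep the notation of the preceding lower bounds.

*Lemma 3:* Suppose that a method with finite settling time is $\delta$-safe on $\mathcal F$. Then there is a function $M(\zeta)=M_0-\sum_{j\in\mathbb Z\setminus\{0\}}M_j\zeta^j$, with $M_j\ge0$ and $\sum_{j\ne0}M_j<M_0$, such that $H=M/G$ satisfies

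$$2\Re H\ge\delta^2+|1-G|^2|H|^2,\qquad|\zeta|=1.\tag{19}$$

*Proof:* For $|\zeta|=1$ and $(v,w)\in\mathbb C^2$, put

$$x=\frac{\alpha\zeta(v-w)}{F_1},\quad y=\frac{N(v-w)}{F_1},\quad g=y-v,\quad p=g-qy=-Gv-(1-G)w .$$

After multiplication by $\zeta^{-t}$, these amplitudes satisfy the two linear equations in (1). Fix an integer $P\ge1$. On the set where $\zeta^{2P+1}=1$ and $|v|^2+|w|^2=1$, consider the functions

$$c_*=\delta^2|p|^2-|w|^2,\qquad c_0=\Re(\bar pv),\qquad c_j=\Re\big(\bar pv(1-\zeta^j)\big),\quad 0<|j|\le P .$$

Suppose that some convex combination of the vectors $(c_*,c_0,(c_j))$ has only positive entries. Take the orthogonal direct sum of the corresponding solutions, scaled by the square roots of the weights. This gives periodic sequences in a finite-dimensional space, with constant norms and with $\langle p_t,v_t-v_{t'}\rangle\ge0$ for all $t,t'$.

By (5) with $\Phi\equiv0$, these sequences form a trajectory for some $f\in\mathcal F$. Since $(1-q)g_t=p_t+qv_t$ and $\langle p_t,v_t\rangle>0$, we have $\|w_t\|<\delta\|p_t\|\le\delta\|g_t\|$. This contradicts safety.

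Separation from the open positive orthant therefore gives nonnegative weights $\mu_*,\mu_0,\mu_j$ with sum $1$ such that

$$\Re(\bar pM^{P}v)+\mu_*(\delta^2|p|^2-|w|^2)\le0,\qquad M^{P}(\zeta):=1-\mu_*-\sum_{0<|j|\le P}\mu_j\zeta^j,\tag{20}$$

for all $(v,w)$ whenever $\zeta^{2P+1}=1$.

Let $P\to\infty$ along a subsequence on which every weight converges, and let $M$ be the absolutely convergent series with the limiting coefficients. For every continuous function $\chi$, the average of $M^P\chi$ over the roots of unity tends to the average of $M\chi$ over the circle. This is immediate for monomials, and it extends to continuous $\chi$ because $|M^P|\le2$. Testing (20) against nonnegative continuous functions shows that it holds for $M$ on the whole circle.

The limit of $\mu_*$ is positive. Otherwise $M$ would have mean $1$ but would vanish wherever $G\ne1$, since $(p,v)$ is arbitrary at such points. This is impossible, because $G=1$ at only finitely many points.

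Divide $M$ by $2\mu_*$, substitute $v=-(p+(1-G)w)/G$, and maximize over $w$ with $p=1$. This gives (19). At $\zeta=1$, (19) implies $M(1)>0$, which is the strict inequality for the coefficients. ■

*Lower bound.* The series for $-\log(M/M_0)$ has nonnegative summable Fourier coefficients. Splitting it into positive and nonpositive powers gives

$$M(\zeta)=\phi_+(\zeta)\,\phi_-(1/\zeta).$$

The functions $\phi_\pm$ are analytic in the disc, continuous and nonzero on its closure, and positive on $[-1,1]$. Moreover, $1/\phi_-$ has nonnegative coefficients. The identity $\phi_+=M/\phi_-(1/\zeta)$ then shows that all nonconstant coefficients of $\phi_+$ are nonpositive. Since $\phi_+(1)>0$, we obtain $\Re\phi_+>0$.

Regard all functions on the disc as functions of $z$, and define

$$Z=G\phi_-/\phi_+,\qquad W=\phi_+\phi_-/G,\qquad\text{so that}\qquad G^2W=Z\phi_+^2 .$$

On the imaginary axis, $|W|=|H|$ and $Z$ is a positive multiple of $\bar H$. By (19), $Z$ has positive real part in the closed half-plane, and on the axis

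$$\frac\pi2-\arg Z\ \ge\ \cos\arg Z\ \ge\ \frac12\Big(\frac{\delta^2}{|W|}+|W|\,|1-G|^2\Big).\tag{21}$$

We use two consequences of the Poisson formula:

$$\frac d{d\xi}\log Z(e^\xi)=\frac1\pi\int\arg Z(ie^\eta)\operatorname{sech}^2(\xi-\eta)\,d\eta,$$
$$|Y(e^\xi)|\le\frac2\pi\int|Y(ie^\eta)|\operatorname{sech}^2(\xi-\eta)\,d\eta .$$

The first follows by differentiating the Poisson integral of $\arg Z$. The second holds for every bounded analytic $Y$ that is real on the positive axis. It follows by applying the Poisson formula to $4ze^\xi Y(z)/(z+e^\xi)^2$.

Combining these with (21), for $Y=1/W$ and $Y=W(1-G)^2$, we find

$$1-\frac d{d\xi}\log Z(e^\xi)\ge\frac14\Big(\frac{\delta^2}W+W(1-G)^2\Big)\Big|_{z=e^\xi}.\tag{22}$$

Let $\Omega(\xi)=\log(W(e^\xi)/\delta)$ and

$$\chi=3-2\Gamma'-\Omega'=\Big[1-\frac d{d\xi}\log Z\Big]+2\Big[1-\frac d{d\xi}\log\phi_+\Big].$$

By (4), both brackets lie in $[0,2]$ and $|\Gamma'|\le2$. Hence $|\Omega'|\le7$. On $I$ we have $0<G\le1/2$, so (22) gives

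$$\frac{\delta}{16}\,e^{|\Omega|}\le\chi\le6\quad\text{on }I.\tag{23}$$

Set $\Delta=1+\int_I\chi$. Across $I$, the function $\Omega$ decreases by at least

$$\Delta-1+2\log(\kappa/8)-3\log2T=\Delta-1+\log(B/512).$$

By (23), this decrease is at most $2\log(96/\delta)$. Therefore $\delta^{-2}\ge cBe^\Delta$.

Across each $I_i$, Lemma 1(b) shows that $\Gamma$ increases by at least $2|I_i|-C$. Thus $\Omega$ decreases by at least $|I_i|-C$. Since $|\Omega'|\le7$, we have $|\Omega|\ge|I_i|/2-C$ on a subinterval of length $1$ at one end of $I_i$. Now (23) and (17) give

$$\Delta\ge c\,\delta\Sigma\ge c\,\delta kA^{1/(2k)}.$$

Together with (14), these estimates prove that $\delta^{-2}\ge c\,[(1+k/\Delta)^2A^{1/k}+Be^\Delta]$.

*Upper bound.* Return to $L=1/2$ and the method (3). Fix $\Delta\ge1$, and put

$$\ell=\frac{\log(32A)}k,\qquad \varepsilon=\min\Big\{1,\frac\Delta{2k}\Big\},\qquad 2h_0=\min\big\{k\ell,\ \max\{\ell,\ \log(2048B)+\Delta\}\big\}.$$

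We construct a continuous piecewise linear function $h$, with slopes in $\{-1,0,1\}$, that equals $h_0$ on a left half-line and reaches its final value $-h_0$ at $0$.

If $2h_0=k\ell$, the function falls directly from $h_0$ to $-h_0$. Otherwise $k\ge2$, and we put

$$h_1=\frac{k\ell-2h_0}{2(k-1)}\in(0,\ell/2].$$

In this case, $h$ visits the $2k-2$ intermediate levels $-h_1,h_1,\dots,-h_1,h_1$ in turn, and stays at each on an interval of length $\varepsilon$.

Let $E$ and $E'$ be the unions of the intervals on which $h$ falls and rises, respectively. Then $E$ consists of at most $k$ intervals and $|E|=k\ell$. In the first case, (18) holds because $k\ell\le\log(T/2)$. In the second case, the total length of the construction is

$$2k\ell-2h_0+2(k-1)\varepsilon\le2k\ell-\log(2048B)=\log(T/2),$$

so (18) holds again.

Define

$$\delta=\frac1{2\pi e}\min\{e^{-h_0},\ \varepsilon e^{-\ell/2}\},\qquad H=\delta e^{-h_0}\,\overline{\psi_{E'}}/\psi_E .$$

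At $s=ie^\xi$, (10) gives $|\log(|H|/\delta)-h(\xi)|\le\log2$. Hence

$$|H|+\delta^2/|H|\le4\delta e^{|h(\xi)|}.$$

Every sloping piece of $h$ joins a positive level to a negative one. Thus $\xi$ is within distance $h_0-|h(\xi)|$ of one of the two flat half-lines, or within distance $h_1-|h(\xi)|$ of a flat interval of length $\varepsilon$. By (10),

$$\frac\pi2-|\arg H|=\frac12\int_{\mathbb R\setminus(E\cup E')}\operatorname{sech}(\xi-\eta)\,d\eta\ \ge\ \pi\delta e^{|h(\xi)|}.$$

It follows that $2\cos\arg H\ge4\delta e^{|h(\xi)|}$, which proves (12) on the imaginary axis. By Appendix B, (11) holds on $\mathcal F$ with

$$K^2=100\,\delta^{-2}\le C\big[(1+k/\Delta)^2A^{1/k}+Be^\Delta\big].$$

Condition (18) gives $T_s\le T$. Minimizing over $\Delta$ completes the proof. ■

### E. Proof of Corollary 1

A method that converges at rate $1-1/T$ under all errors with $\|w_t\|\le\delta\|g_t\|$ is $\delta$-safe and has $T_s\le T$. The lower bounds in Appendices C and D therefore apply to $\delta^{-2}$, and they give $\delta^{-2}\ge cJ_n(\mathcal C,T)$.

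Conversely, the methods constructed there satisfy (11) with $K^2\le CJ_n(\mathcal C,T)$ and $\sqrt r\le1-1/T$. As shown after (11), they converge at this rate whenever $\|w_t\|\le\|g_t\|/(2K)$. ■
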